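# Half Without Submodularity: A Short Proof for Greedy Service Placement in Homogeneous Edge Clouds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an edge cloud, one stored replica of a service can be shared by many users, while each user consumes its own bandwidth and processing. He, Khamfroush, Wang, La Porta, and Stein studied how to serve the most users under these constraints. In the homogeneous case (identical clouds and unit resource demands), they proved that greedy placement with optimal scheduling is a 1/2-approximation, provided that each cloud stores a single service or has unlimited computation capacity. Their proof combines a submodularity lemma with the theory of greedy algorithms on matroids. We give a short direct proof that uses neither. It consists of an observation on shortest augmenting paths and a pigeonhole argument. The proof does not need the proviso, so the guarantee holds for every homogeneous instance. It also covers their faster greedy heuristic, and clouds of unequal capacities as long as all demands remain unit.**

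***Index Terms*—mobile edge computing; service placement; request scheduling; greedy algorithm; augmenting path.**

## I. Introduction

Mobile edge computing runs services on small clouds close to their users. Since these clouds have few resources, the operator must decide both which services each cloud stores and which requests it processes. The two decisions draw on resources of different kinds: storage is spent once per replica, whereas communication and computation are spent once per request.

He et al. [1] formulated this as the *Service Placement and Request Scheduling (SPRS)* problem. Having shown it to be NP-hard, they proposed *Greedy Service Placement with Optimal Request Scheduling (GSP-ORS)*, which repeatedly adds the replica that most increases the number of users that can be served. Their main guarantee [1, Corollary IV.6] concerns the homogeneous case. It states that GSP-ORS serves at least half of the optimal number of users if each cloud stores only one service or the computation constraints are absent.

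These conditions are there to make the objective submodular, which it is not in general. We show that the guarantee is easier to prove if submodularity is left out. We simply count, cloud by cloud, the users that the algorithm misses.

### A. Related Work

The proof in [1] has two parts. An exchange argument between optimal schedules of nested placements establishes submodularity [1, Lemma IV.5]. The theorem of Fisher, Nemhauser, and Wolsey [2] on submodular maximization over a matroid then gives the ratio. The shortest alternative we know replaces the exchange argument by the submodularity of maximum flow as a function of the set of sinks [3]; see [4] for a derivation from minimum cuts in a related placement problem. That route still needs the max-flow min-cut theorem, a submodularity argument, and the analysis in [2].

Later analyses of greedy placement also carry restrictions. Farhadi et al. [5] obtain a constant ratio for a two-time-scale model under additional conditions. For a variant with overlapping cells, Poularakis et al. [6] obtain a greedy ratio that degrades with congestion and storage size. Closest to our result on the faster heuristic is the work of Mukhopadhyay, Hegde, and Lelarge [7]. They prove a constant ratio for greedy replication on servers with limited memory and bandwidth, in a model without separate capacities at the users' cells. We have not found an unconditional guarantee for either greedy algorithm of [1] in the literature.

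Our argument borrows two familiar ideas. Charging what the optimum gains in one group to the greedy choices in the same group is the classical way to analyze partition constraints [2], [8]. Maintaining an optimal assignment by augmenting paths as facilities are added is also standard; see, e.g., [9]. Our contribution is to combine them so that only cells and clouds with spare capacity need to be tracked.

### B. Summary of Contributions

1) We give a short proof that GSP-ORS is a 1/2-approximation on every homogeneous instance (Theorem IV.2), which contains [1, Corollary IV.6]. Its only outside ingredient is the augmenting path theorem, on which the algorithm itself already relies. The proof does not distinguish the two conditions of [1], and it bypasses their submodularity lemma.

2) We obtain the same ratio for the faster heuristic GSP-GRS of [1] (Corollary IV.3). Both results extend to unequal cloud capacities with unit demands (Corollary V.1).

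3) For completeness, we derive both homogeneous hardness theorems of [1] from one reduction, adapted from [10], that uses restricted candidate sets (Theorem III.1).

**Roadmap.** Section II states the problem, and Section III treats its complexity. Section IV contains the main proof, which is independent of Section III. Section V handles unequal capacities, and Section VI concludes.

## II. Problem Formulation

### A. System Model

We use the homogeneous model of [1]. There are finite sets $N$ of edge clouds, $L$ of services, and $U$ of users. Each edge cloud has a coverage area, called a *cell*, and each user lies in exactly one cell. User $u$ requests a service $l_u\in L$. It may be served by any cloud in its *candidate set* $N_u\subseteq N$, which need not be the cloud of its own cell.

Three positive integers describe the capacities. A cell can admit $K$ users, a cloud can serve $W$ users, and a cloud can store $R$ services.

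### B. Optimization Formulation

A *replica* is a pair $(l,n)\in L\times N$. A *placement* $S$ is a set of replicas, and it is *feasible* if it puts at most $R$ replicas on each cloud. A *schedule* for $S$ assigns some of the users to one cloud each, subject to three constraints:

- user $u$ is assigned to $n$ only if $n\in N_u$ and $(l_u,n)\in S$, in which case we say that the replica $(l_u,n)$ *serves* $u$;
- at most $K$ users of each cell are served;
- at most $W$ users are assigned to each cloud.

A cell or cloud is *full* under a schedule if its bound, $K$ or $W$ respectively, is attained. Let $\Omega(S)$ be the largest number of users served by a schedule for $S$. Adding replicas cannot decrease $\Omega$. The SPRS problem, which is the integer program (1) of [1] in set notation, is to find

$$\mathrm{OPT}\triangleq\max\{\Omega(S): S\text{ is feasible}\}.$$

## III. Complexity Analysis

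Theorems III.1 and III.2 of [1] state that SPRS remains NP-hard when the $K$-constraints or the $W$-constraints, respectively, are removed. Both can be removed at once, by essentially the reduction used for femtocaching in [10].

**Theorem III.1.** SPRS is NP-hard even if $K,W\ge|U|$, $R=1$, and $|L|=2$.

*Proof.* The *set splitting problem* asks whether a finite set $X$ can be 2-colored so that every member of a given family $\mathcal F$ of subsets contains both colors. It is NP-complete [11, Problem SP4]. Take the elements of $X$ as clouds and the two colors as services, and set $R=1$. For each $F\in\mathcal F$ and each color, create a user, in any cell, that requests this color and has candidate set $F$. Set $K=W=|U|$. We may assume that no cloud is left empty, so a placement is a coloring of $X$. It can serve all the users if and only if it splits every $F$. □

*Remark:* The reductions in [1] have the additional feature that $N_u=N$ for all users. Ours does not, and with both constraints removed that case is trivial: store the $|N|R$ most requested services.

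## IV. Efficient Algorithms

### A. Optimal Request Scheduling

We recall the flow network of [1]. For a placement $S$, the network $\mathcal G(S)$ has a source $s$, a sink $d$, and separate nodes for the cells, the users, and the clouds. Its links are:

- $s\to c$, of capacity $K$, for each cell $c$;
- $c\to u$, of capacity $1$, for each user $u$ in cell $c$;
- $u\to n$, of capacity $1$, whenever $n\in N_u$ and $(l_u,n)\in S$;
- $n\to d$, of capacity $W$, for each cloud $n$.

Sending one unit along $s\to c\to u\to n\to d$ for each user $u$ assigned to $n$ identifies schedules for $S$ with integral flows. We use the following textbook fact.

**Augmenting path theorem** [12]**.** In a network with integer capacities, an integral flow is maximum if and only if its residual graph has no $s$–$d$ path. If such a path exists, pushing one unit along it gives an integral flow whose value is larger by one.

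In particular, $\Omega(S)$ is computable in polynomial time.

In a sequence of schedules, we say that a cell *loses a user* if one of its users is served in some schedule but not in the next. A cloud *loses a user* if a user is assigned to it in some schedule but not in the next.

**Lemma IV.1.** Any placements $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_t$ have optimal schedules $\sigma_0,\dots,\sigma_t$ such that a cell or cloud that is not full under $\sigma_t$ never loses a user.

*Proof.* Let $\sigma_0$ be empty. Obtain $\sigma_i$ from $\sigma_{i-1}$ by augmenting in $\mathcal G(S_i)$ along *shortest* residual paths until none remains. Such a path never enters $s$ or leaves $d$, so a full cell or cloud stays full.

Cell $c$ loses user $u$ only if a path uses the reverse link $u\to c$. Then $c$ is full, since otherwise the path could be shortened by starting with $s\to c$. Likewise, cloud $n$ loses $u$ only if a path uses the reverse link $n\to u$. Then $n$ is full, since otherwise the path could be shortened by ending with $n\to d$. □

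### B. Approximation Algorithm for Service Placement

*Algorithm:* GSP-ORS [1, Algorithm 2] starts from $S_0=\emptyset$. In step $i$, it forms $S_i$ by adding to $S_{i-1}$ the replica that increases $\Omega$ the most, among the replicas on clouds with spare storage. Ties are broken arbitrarily. It stops when no such replica increases $\Omega$, and returns an optimal schedule for its final placement. Hence, if step $i$ places a replica on cloud $n$, then

$$\Omega(S_i)\ \ge\ \Omega\big(S_{i-1}\cup\{(l,n)\}\big)\qquad\text{for all } l\in L. \tag{1}$$

For $(l,n)\in S_{i-1}$, this is just the monotonicity of $\Omega$.

For the analysis, we extend the run by filling each unused storage slot, one per step, with a new dummy service that nobody requests. Dummies do not affect $\Omega$, so the stopping rule ensures that (1) holds in these steps too. The final placement $S_t$ then has exactly $R$ replicas on every cloud.

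**Theorem IV.2.** On every homogeneous instance of SPRS, GSP-ORS serves at least $\mathrm{OPT}/2$ users.

*Proof.* Take schedules $\sigma_0,\dots,\sigma_t$ as in Lemma IV.1. Let $A$ be the set of users served by $\sigma_t$, so that $|A|=\Omega(S_t)$ is the value of the algorithm. Fix an optimal solution, and let $O$ be the set of users it serves.

*Cells.* Let $B$ be a maximal subset of $O\setminus A$ such that $A\cup B$ has at most $K$ users in each cell. Within each cell, $A\cup B$ either contains all the users of $O$ or has $K$ users. In both cases it has at least as many as $O$, so

$$\mathrm{OPT}=|O|\le|A|+|B|. \tag{2}$$

A cell containing a user of $B$ is not full under $\sigma_t$, so it never loses a user, and every user it ever admits lies in $A$. Therefore:

$(\ast)$ *Under every $\sigma_i$, the users of $B$ are unserved, and their cells have room to admit all of them.*

*Clouds.* Let $A_n\subseteq A$ be the users that $\sigma_t$ assigns to cloud $n$, and let $B_n\subseteq B$ be those that the optimal solution assigns to $n$. By (2), it suffices to show that $|B_n|\le|A_n|$ for every $n$.

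Suppose instead that $|A_n|<|B_n|$. Since $|B_n|\le W$, cloud $n$ is not full under $\sigma_t$, so it never loses a user. Among the $R$ replicas on $n$, let $e$ be one that serves the fewest users under $\sigma_t$. Say that it serves $q$ users and was placed in step $i$. Then $qR\le|A_n|<|B_n|$. The users of $B_n$ request at most $R$ distinct services, so some $q+1$ of them request the same service $l$.

Under $\sigma_{i-1}$, cloud $n$ serves only users of $A_n$. It serves none of the $q$ users of $e$, because $e$ is not yet placed. Its load is thus at most $|A_n|-q\le W-(q+1)$. Together with $(\ast)$, this shows:

$(\ast\ast)$ *Given the replica $(l,n)$, we can extend $\sigma_{i-1}$ by assigning $q+1$ more users to it.*

*Greedy choice.* Under $\sigma_i$, replica $e$ serves at most $q$ users, because $n$ never loses a user. Dropping them leaves a schedule for $S_{i-1}$. Since $\sigma_{i-1}$ and $\sigma_i$ are optimal, $(\ast\ast)$ gives

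$$\Omega(S_i)\ \le\ \Omega(S_{i-1})+q\ <\ \Omega\big(S_{i-1}\cup\{(l,n)\}\big),$$

contradicting (1). □

*Remark:* The schedules $\sigma_i$ appear only in the analysis. The algorithm's choices depend only on values of $\Omega$, so it may compute its maximum flows in any way.

*Tightness:* The ratio cannot be improved, even under the conditions of [1]. Take two clouds $n_1,n_2$ with $R=1$ and $K=W=|U|$. Service $l_1$ has $k$ users with candidate set $\{n_1,n_2\}$ and one user with candidate set $\{n_1\}$. Service $l_2$ has $k$ users with candidate set $\{n_1\}$. GSP-ORS places $(l_1,n_1)$ and stops, serving $k+1$ users, whereas $\{(l_2,n_1),(l_1,n_2)\}$ serves $2k$.

### C. Greedy Heuristic

*Greedy Service Placement with Greedy Request Scheduling (GSP-GRS)* [1, Algorithm 3] never revises an assignment. In each step, it considers the unplaced replicas on clouds with spare storage. It picks the one that can take the most unserved users within the remaining capacities, and assigns that many users to it. It stops when no such replica can take a user. This algorithm was proposed without a guarantee, and its analysis needs no flows at all.

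**Corollary IV.3.** On every homogeneous instance of SPRS, GSP-GRS serves at least $\mathrm{OPT}/2$ users.

*Proof.* Pad the run with dummies as before, and let $\sigma_0,\dots,\sigma_t$ be the algorithm's own schedules. No cell or cloud ever loses a user. Up to $(\ast\ast)$, the proof of Theorem IV.2 uses neither (1) nor the optimality of the $\sigma_i$. Hence, if $|A_n|<|B_n|$ for some $n$, we again obtain $(\ast\ast)$ for a step $i$ whose replica $e$, on cloud $n$, takes only $q$ users.

If $(l,n)\notin S_{i-1}$, the algorithm would have preferred $(l,n)$ to $e$, or would not have stopped if $e$ is a dummy. If $(l,n)\in S_{i-1}$, then the same $q+1$ users could also have been added right after the step that placed $(l,n)$, since the unserved set and the remaining capacities only shrink. That step would then not have assigned as many users as possible. Both cases are contradictions, so $|B|\le|A|$, and (2) completes the proof. □

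## V. Extension to Heterogeneous Capacities

Now let each cell $c$ and each cloud $n$ have its own positive integer capacities $K_c$, $W_n$, and $R_n$. Every replica still takes one unit of storage, and every request one unit each of communication and computation.

**Corollary V.1.** With unequal capacities and unit demands, both GSP-ORS and GSP-GRS serve at least $\mathrm{OPT}/2$ users.

*Proof.* The proofs in Section IV never compare the capacities of two different cells or two different clouds. They apply with $K_c$, $W_n$, and $R_n$ in place of $K$, $W$, and $R$. □

*Counterexample:* The guarantee does not extend to services of different sizes. Take one cloud with storage $k\ge2$ and ample communication and computation. One service has size $k$ and two users, and $k$ other services have size one and one user each. Choosing the largest gain serves two users, while the optimum serves $k$. See [13] for other methods of handling unequal sizes in a related model.

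## VI. Conclusion

We have given a direct proof of the 1/2-approximation guarantee of [1]. A full cloud already serves as many users as any solution could assign to it. A cloud that is not full never has to give up a user, so its least used replica can be compared with the best one it passed over. This argument requires no submodularity, and it therefore holds for all capacities whenever the demands are unit.
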